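\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof That Length Weighting Cannot Be Both\\ Unbiased and Length-Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) divides the gradient of each response by its length, and Dr.\ GRPO does not. Ding et al.\ (2026) showed that no weight depending only on length is both (P1)~\emph{unbiased} up to a constant and (P2)~\emph{length-neutral}. We give a self-contained proof in two equations. It rests on one observation: if the whole group is treated as a single sample, the baseline term is itself a REINFORCE estimator. At a fixed length, the update from $G$ responses is therefore a multiple of $G$ REINFORCE estimators minus one more. No cross terms between responses arise, and the zero-mean identity for the score is not needed. Like the original proof, ours uses the non-degeneracy hypothesis to cancel a nonzero policy gradient. An example shows that the hypothesis must include this condition, since the theorem is false if tokens are merely required to be random.
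\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

Language models are commonly trained to reason by sampling several responses to a prompt and reinforcing those that beat the group average. GRPO \citep{shao} weights a response of length $L$ by $1/L$. \citet{liu} observed that this distorts the policy gradient, and their Dr.\ GRPO uses a constant weight instead.

\citet{ding} showed that every choice of weight has a cost. If the typical size of a response's score depends on its length, then a weight that removes this dependence biases the gradient. They test unbiasedness on policies whose responses all have the same length, and the work lies in computing the expected update there. They split the baseline into a self term and cross terms, factor the cross terms by independence, remove them because the score has mean zero, and evaluate the self term by the REINFORCE identity.

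We keep their test policies and show that the last of these four operations is enough. The baseline term is the average reward of the group times the score of the group, so the REINFORCE identity applies to it as it stands.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Main Result (Informal).} With rewards $R_i$, mean reward $\bar R$ and scores $S_i$,
\[
\sum_i (R_i-\bar R)S_i
=\underbrace{\sum_i R_iS_i}_{G\text{ REINFORCE estimators}}
-\underbrace{\bar R\sum_i S_i}_{\text{one more}}
\]
has mean $(G-1)\nabla J$. Unbiasedness therefore forces equal weights at different lengths, and equal weights cannot offset unequal score sizes.
}}
\end{center}

This note contributes:
\begin{itemize}[nosep,leftmargin=1.5em]
\item a proof of the impossibility theorem from the likelihood-ratio rule alone (Theorem~\ref{thm:main});
\item an example showing what its non-degeneracy hypothesis has to exclude (Example~\ref{ex:stationary});
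\item a quantitative form of the conflict, read off from the same equation (Corollary~\ref{cor:tradeoff}).
\end{itemize}

%======================================================================
\section{Preliminaries}
%======================================================================

\paragraph{Generation model.}
A prompt $q$ is drawn from a fixed distribution. A policy $\pi_\theta$ then emits tokens from a finite vocabulary until it stops or reaches the token budget, so each prompt has finitely many possible responses $o$. Token probabilities are differentiable in $\theta$, which ranges over an open subset of $\R^d$, and $\nabla$ denotes the gradient in $\theta$. The outcome reward $R(q,o)$ does not depend on $\theta$. Put
\[
J_q(\theta)=\E_{o\sim\pi_\theta(\cdot\mid q)}[R(q,o)],
\qquad
J(\theta)=\E_q[J_q(\theta)].
\]
As in \citet{ding}, all expectations are assumed to exist, and $\nabla J=\E_q[\nabla J_q]$. This interchange is part of the policy gradient formula they use, and it is automatic for a finite set of prompts.

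\paragraph{Policy gradient.}
Let $P_\theta$ be a differentiable family of distributions on a finite set, and let $h$ be a function on that set. The likelihood-ratio rule, or REINFORCE identity \citep{williams}, is
\begin{equation}
\label{eq:lr}
\nabla\,\E[h(z)]=\sum_z h(z)\,\nabla P_\theta(z)=\E\big[h(z)\,\nabla\log P_\theta(z)\big].
\end{equation}
Points of probability zero contribute nothing to the sum, because a nonnegative differentiable function has zero gradient wherever it vanishes. The vector $\nabla\log P_\theta(z)$ is the \emph{score} of $z$.

%======================================================================
\section{Main Result: Impossibility Theorem}
%======================================================================

\paragraph{Notation and setup.}
Given $q$, draw $o_1,\dots,o_G$ independently from $\pi_\theta(\cdot\mid q)$. Response $i$ has length $|o_i|$, reward $R_i$ and score
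\[
S_i=\nabla\log\pi_\theta(o_i\mid q)=\sum_{t=1}^{|o_i|}\nabla\log\pi_\theta(o_{i,t}\mid q,o_{i,<t}).
\]
Write $\bar R=\frac1G\sum_iR_i$ and $\tilde A_i=R_i-\bar R$. A weight $f:\mathbb N\to\R_+$ defines the estimator
\[
\hat g_f=\frac1G\sum_{i=1}^G f(|o_i|)\,\tilde A_i\,S_i .
\]
The GRPO weight is $f(L)=1/L$ and the Dr.\ GRPO weight is $f(L)=1$. Fix a class $\Pi$ of policies and a set $\mathcal L$ of lengths. The hypotheses and properties below are those of \citet{ding}, with the word ``non-degenerate'' made precise (see Remark~\ref{rem:nondeg}).

\begin{assumption}[Fixed-length realizability]
\label{ass:fixed}
For each $L\in\mathcal L$, some $\pi^{(L)}\in\Pi$ almost surely produces responses of length $L$ and is non-degenerate, in the sense that $\nabla J(\pi^{(L)})\ne0$.
\end{assumption}

\begin{assumption}[Update scale functional]
\label{ass:scale}
The size of a score is measured by a map $\rho:\R^d\to\R_+$ with $\rho(\lambda s)=\lambda\rho(s)$ for $\lambda\ge0$.
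\end{assumption}

\begin{definition}[Trajectory-level correctness, P1]
The weight $f$ satisfies P1 if a single constant $c>0$ gives $\E_\pi[\hat g_f]=c\,\nabla J(\pi)$ for all $\pi\in\Pi$.
\end{definition}

\begin{definition}[Length neutrality, P2]
Put $\Gamma_{\pi,\rho}(L;a)=\E_\pi\big[\rho(S_1)\bigm| |o_1|=L,\ \tilde A_1=a\big]$. The weight $f$ satisfies P2 if, for each $\pi\in\Pi$ and each $a$, the product $f(L)\,\Gamma_{\pi,\rho}(L;a)$ has the same value at all lengths where it is defined.
\end{definition}

\begin{theorem}[\citealp{ding}]
\label{thm:main}
Under Assumptions~\ref{ass:fixed} and~\ref{ass:scale}, suppose that
\[
\Gamma_1:=\Gamma_{\pi^\star,\rho}(L_1;a^\star)
\quad\text{and}\quad
\Gamma_2:=\Gamma_{\pi^\star,\rho}(L_2;a^\star)
\]
differ for some $\pi^\star\in\Pi$, some $a^\star$ and some $L_1,L_2\in\mathcal L$. Then no weight $f$ satisfies both P1 and P2.
\end{theorem}

\begin{proof}
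Regard the group $(o_1,\dots,o_G)$ as one sample. Given $q$, its probability is $\prod_i\pi_\theta(o_i\mid q)$, so its score is $\sum_iS_i$. Its average reward $\bar R$, like each $R_i$, has conditional mean $J_q(\theta)$ for every $\theta$. Applying \eqref{eq:lr} to one response and to the group, and averaging over $q$, gives
\begin{equation}
\label{eq:two}
\E[R_iS_i]=\nabla J=\E\Big[\bar R\sum_jS_j\Big].
\end{equation}
Under a policy of fixed length $L$ every weight equals $f(L)$, so
\begin{equation}
\label{eq:mean}
\E[\hat g_f]=\frac{f(L)}{G}\,\E\Big[\sum_iR_iS_i-\bar R\sum_iS_i\Big]=\frac{G-1}{G}\,f(L)\,\nabla J .
\end{equation}
Since $\nabla J\neq0$ at $\pi^{(L_1)}$ and $\pi^{(L_2)}$, P1 forces $\frac{G-1}{G}f(L_k)=c>0$ for $k=1,2$. Hence $f(L_1)=f(L_2)>0$. Then $f(L_1)\Gamma_1\ne f(L_2)\Gamma_2$, and P2 fails.
\end{proof}

\paragraph{Scope of the theorem.}
The proof covers every group size and all real-valued rewards. It uses P1 at two policies and P2 at one, and it does not use the homogeneity of $\rho$.

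\begin{remark}[Meaning of non-degeneracy]
\label{rem:nondeg}
\citet{ding} ask that the tokens of $\pi^{(L)}$ retain ``non-degenerate randomness'' and do not define the term. Step~1 of their proof cancels $\nabla J(\pi^{(L)})$ from both sides of an equation, so Assumption~\ref{ass:fixed} is the condition that their argument uses. If the phrase meant only that the tokens are random, the statement would be false, as the next example shows.
\end{remark}

\subsection{Example}

This example is not used in the proof above. In it, tokens and rewards are random under every policy, and the gradient condition fails at just one of the two lengths. The GRPO weight nevertheless satisfies P1 and P2 exactly.

\begin{example}[Random tokens are not enough]
\label{ex:stationary}
Take one prompt, $G\ge2$, $f(L)=1/L$ and $\theta=(u,v)\in\R\times(0,\frac15)$. Choose smooth functions $p:\R\to[0,1]$ and $r:\R\to(0,1)$ such that
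\begin{itemize}[nosep,leftmargin=1.5em]
\item $p(u)=0$ for $u\le0$, $p(\frac12)=\frac12$, and $p(u)=1$ for $u\ge1$;
\item $r(u)=\frac12$ for $u\le1$, and $r'(u)>0$ for $u>1$.
\end{itemize}
The first token announces the length $L$, which is $5$ with probability $p(u)$ and $4$ otherwise. The second is an independent bit $X$ with mean $r(u)$. The third is a bit $Y$ with mean $Lv$ given the first two tokens. The remaining $L-3$ tokens are forced, the last being the end-of-sequence token. The reward is $X$, so $J=r(u)$. Let $\Pi$ be this whole family and $\mathcal L=\{4,5\}$. The length is fixed at $4$ for $u\le0$ and at $5$ for $u\ge1$.

\emph{P1 holds.} Write $S_i=S_i'+S_i''$, where $S_i'$ is the score of $X_i$ and $S_i''$ is the score of $(|o_i|,Y_i)$. The advantages have mean zero and depend only on the bits $X_j$, which are independent of all the pairs $(|o_j|,Y_j)$. Hence
\[
\E\big[f(|o_i|)\tilde A_iS_i''\big]=0,
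\qquad
\E\big[f(|o_i|)\tilde A_iS_i'\big]=\E[1/L]\;\E\big[\tilde A_iS_i'\big].
\]
Equation~\eqref{eq:mean}, applied with unit weight to the one-token policy that emits $X$, now gives $\E[\hat g_f]=\frac{G-1}{G}\,\E[1/L]\,\nabla J$. The gradient is nonzero only for $u>1$, where $L=5$ almost surely. So P1 holds on all of $\Pi$ with $c=\frac{G-1}{5G}$.

\emph{P2 holds.} Let $\rho$ be the absolute value of the $v$-coordinate. That coordinate of the score is $1/v$ if $Y=1$ and $-L/(1-Lv)$ if $Y=0$. Since $(L,Y)$ is independent of the advantage,
\[
\Gamma_{\pi,\rho}(L;a)=Lv\cdot\frac1v+(1-Lv)\cdot\frac{L}{1-Lv}=2L
\]
wherever it is defined, so $f(L)\,\Gamma_{\pi,\rho}(L;a)=2$. Yet at $u=\frac12$ both lengths occur, and $\Gamma_{\pi,\rho}(4;a)=8\ne10=\Gamma_{\pi,\rho}(5;a)$ for every attainable $a$.
\end{example}

%======================================================================
\section{Corollaries and Analysis}
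%======================================================================

Equation~\eqref{eq:mean} also limits how nearly the two properties can hold together. In the setting of Theorem~\ref{thm:main}, let $G\ge2$ and suppose that $f(L_k)$ and $\Gamma_k$ are positive for $k=1,2$. Define $c_k$ by $\E[\hat g_f]=c_k\nabla J$ at $\pi^{(L_k)}$, and measure the failures of P1 and P2 at these two lengths by
\[
D_1=\Big|\log\frac{c_2}{c_1}\Big|,
\qquad
D_2=\Big|\log\frac{f(L_2)\Gamma_2}{f(L_1)\Gamma_1}\Big| .
\]

\begin{corollary}[Tradeoff spectrum]
\label{cor:tradeoff}
We have $D_1+D_2\ge|\log(\Gamma_2/\Gamma_1)|$. If $\Gamma_2/\Gamma_1=L_2/L_1$, then the weights $f_\alpha(L)=L^{\alpha-1}$, $\alpha\in[0,1]$, of \citet{ding} attain equality, with
\[
D_1=(1-\alpha)\,|\log(L_2/L_1)|,
\qquad
D_2=\alpha\,|\log(L_2/L_1)| .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mean}, $c_2/c_1=f(L_2)/f(L_1)$. The bound is then the triangle inequality, and the values for $f_\alpha$ follow by substitution.
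\end{proof}

%======================================================================
\section{Discussion}
%======================================================================

\paragraph{What is simpler.}
The theorem and the use of fixed-length test policies are due to \citet{ding}, whose proof is the only earlier one we know. Replacing their Steps~2 and~3 by one sentence is a matter of exposition. The real saving is in their Step~1. Here the baseline is never split, no expectation $\E[R_jS_i]$ with $j\ne i$ is formed or factored, and the identity $\E[S_i]=0$ is never invoked. The only tool is \eqref{eq:lr}, which the original proof also needs. Independence enters only through the product formula for the probability of the group.

\paragraph{Relationship to other work.}
The factor $(G-1)/G$ is well known, and its other derivations could also be used to prove the theorem. \citet{liu} rescale the advantage to the leave-one-out form of \citet{kool}, which then calls for the lemma that an independent baseline adds no bias. \citet{zhou} rewrite the estimator as a U-statistic over pairs of responses. \citet{han} view it as a sample covariance, which requires the mean of a sample covariance together with $\E[S_i]=0$. \citet{schwab} treats variable lengths by separating self terms from cross terms. Equation~\eqref{eq:two} needs none of these intermediate results.

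Applying the likelihood-ratio rule to a whole group is not new either. It is the usual way to differentiate a multi-sample objective \citep{mnih}. The closest instance we know is in \citet{gao}, who use it for the true gradient when rewards depend on the group, while they evaluate the baseline by conditioning on individual responses. Our step is to apply it to the baseline term itself.

\paragraph{Limitations.}
Like the original theorem, the result concerns the on-policy estimator $\hat g_f$, with no clipping and no division by the standard deviation of the rewards. It also requires $\Pi$ to contain fixed-length policies. Corollary~\ref{cor:tradeoff} compares two lengths and makes no claim about training dynamics.

%======================================================================
\section{Conclusion}
%======================================================================

Subtracting the group mean removes one REINFORCE estimator from a sum of $G$. This fixes the expected update at every fixed-length policy, and the conflict between unbiasedness and length neutrality follows by cancelling a nonzero gradient.

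\end{document}
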